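# Closest Consistency Is Local or NP-Complete for Every Finite Language of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the complexity of reconciling marginals when the data graph is arbitrary and the tables come from a fixed finite set, called a language. The tables are rational and may be partially specified, over any finite domain and of any arity. Instances may repeat constraints and variables. For every such language, either the local linear programming relaxation gives the exact $\ell_1$ distance to consistency on every instance, or the decision problem for this distance is NP-complete. The same holds for finite languages of rational, finite-valued, convex piecewise-linear costs on marginals. Linear costs give the Thapper–Živný dichotomy for MAP inference.

For exact consistency we prove dichotomies in three settings: strictly positive full tables, pairwise constraints on binary variables, and a single symmetric pairwise constraint. The last contains the Hell–Nešetřil theorem. All of these results follow from one spectral criterion for hardness.

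## 1 Introduction

Marginals collected from different sources need not come from any joint distribution. Roughgarden and Kearns [1] study two basic questions about such data:

- CONSISTENCY: Does some joint distribution have the given marginals?
- CLOSEST CONSISTENCY: How much must the marginals change, in $\ell_1$ distance, before one does?

They reduce both to MAP inference on the same class of graphs. This identifies cases that are easy because of the *graph*. It leaves open which cases are easy because of the *data*, that is, the numbers in the tables.

MAP inference does not settle this. Suppose every constraint says that two bits are both 1 with probability $1/4$. The associated MAP problem maximizes an arbitrary signed sum of products $X_iX_j$, which is NP-hard. Yet every instance is consistent: set all the bits equal to one biased coin.

We fix a finite language $\Gamma$ of rational tables and allow them to be placed on any tuples of variables. Informally, our results are as follows.

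- For every $\Gamma$, either the local LP relaxation computes the optimal value of CLOSEST CONSISTENCY, or the decision version is NP-complete.
- If the tables are fully specified and strictly positive, CONSISTENCY is NP-complete unless one latent-class (naive Bayes) model generates all of them. In that case a simple local check decides it.
- For binary variables and pairwise constraints, CONSISTENCY is in P or NP-complete. Zeros and partial tables are allowed.
- For one symmetric constraint imposed on every edge of a simple graph, CONSISTENCY is trivial, equivalent to bipartiteness, or NP-complete.

For example, fix any rational $c\in(-1,0)$. It is NP-complete to decide whether fair bits can be placed on the vertices of a graph with correlation exactly $c$ on every edge. The same is true if each edge prescribes one of two fixed distinct rational correlations in $(-1,1)$, even when both are positive and very small.

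The proofs study the smallest eigenvalue of a pairwise marginal. Take a finite instance with symmetries, and make this eigenvalue as large as the constraints allow. If the optimum lies strictly between $-1$ and $0$, we reduce from gap 3-coloring. If this never happens, we make the relevant marginals positive semidefinite. That lets us replace correlated inputs by independent ones and so assemble a joint distribution.

The results have two main limits. On the tractable side of CLOSEST CONSISTENCY we compute the exact optimal value, but construct only a near-optimal distribution (Appendix A.3). We also do not classify CONSISTENCY for all languages with zeros. Such a classification would contain the CSP dichotomy theorem [6, 7].

**Related Work:** Consistency is NP-complete when the numbers are part of the input [4], and local consistency suffices on acyclic structures [5]. The closest classification is that of Thapper and Živný [2]. For a fixed set of finite-valued cost functions on *assignments*, they show that minimization is solved by the local LP or is NP-hard. Kolmogorov, Krokhin and Rolínek [8] treat infinite costs as well. These objectives are linear in the joint distribution. Ours apply a convex cost *after* averaging, and the example above shows that hardness of its linear pieces does not transfer.

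Our proofs use neither these theorems nor that of Hell and Nešetřil [3]. We recover [3] and the finite-language dichotomy of [2], though not the algebraic criterion of [2]. Particular constraints on distributions have been studied as graph parameters, including fractional cut covers [9]. We know of no earlier classification for general languages of marginals.

Several ingredients have precedents. Our eigenvalue program extends vector coloring [14], and its role resembles that of Siggers's loop condition [13]. Kun and Szegedy [12] gave an analytic proof of the Hell–Nešetřil theorem. The passage from a nearly tight eigenvalue bound to a few important coordinates follows [15, 16, 17]. We use long codes [18] and a form of Khot's smoothness idea [19]. The spectral analysis of slices is in the spirit of Braverman, Khot, Lifshitz and Minzer [11], and our exchangeability arguments follow [20].

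General reductions from dictatorship tests start from Unique Games and lose perfect completeness [10], or start from Rich 2-to-1 Games [11]. We need every constraint to hold exactly in the yes case, and use only the basic PCP theorem.

## 2 Preliminaries

### 2.1 Problem Definitions

Variables take values in a finite set $D$ with $|D|\ge2$. Write $\Delta(X)$ for the set of distributions on $X$. A *cost* of arity $r$ is a function $g:\Delta(D^r)\to\mathbb R\cup\{+\infty\}$ whose epigraph is a rational polyhedron. Costs are therefore convex and lower semicontinuous. A *language* $\Gamma$ is a finite set of costs.

An instance $I$ consists of a variable set $V$ and a list of constraints. Each constraint $c$ has a cost $g_c\in\Gamma$ and a tuple of variables, its *scope*. As usual for constraint languages, constraints may be repeated and a scope may repeat a variable. Repetition simulates fixed positive rational weights. For $p\in\Delta(D^V)$, let $p_c$ be the law of the scope of $c$, and put

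$$\operatorname{cost}_I(p)=\sum_c g_c(p_c),\qquad \operatorname{opt}(I)=\min_p\operatorname{cost}_I(p).$$

- FIT($\Gamma$): Given $I$ and a rational $\beta$, is $\operatorname{opt}(I)\le\beta$?

This problem is in NP. By Carathéodory's theorem some optimal $p$ has polynomial support, and given that support the problem is a small linear program.

A *partial table* prescribes rational probabilities for some cells of $D^r$. A finite set of partial tables gives two special cases of FIT.

- CLOSEST CONSISTENCY: The cost is the sum of the absolute errors in the prescribed cells.
- CONSISTENCY: The cost is $0$ if all prescribed cells are matched, and $+\infty$ otherwise.

The *local LP* chooses a law $\mu_v$ for each variable. For each constraint it chooses a joint law of the distinct variables in the scope, with those single marginals. It minimizes the total cost of these laws. Its value satisfies $\operatorname{lp}(I)\le\operatorname{opt}(I)$.

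### 2.2 Spectral Tests and Slices

Let $\lambda$ be a symmetric law on $S\times S$ with marginal $\mu$. It has a self-adjoint Markov operator $(T_\lambda\varphi)(a)=\mathbb E[\varphi(b)\mid a]$ on $L^2(\mu)$. It also has a support graph on $\operatorname{supp}\mu$, in which loops count as odd cycles.

Call $\lambda$ *mixing* if this graph is connected and non-bipartite. Equivalently, $T_\lambda$ has norm less than 1 on mean-zero functions. Its eigenvalues on those functions are called *nontrivial*. Define

$$Q_\rho(\lambda,\varphi)=\mathbb E_\lambda[\varphi(a)\varphi(b)]+\rho\,\mathbb E_\mu[\varphi^2].$$

Let $\rho(\lambda)$ be the least $\rho\ge0$ for which this is nonnegative for all $\varphi:S\to\mathbb R$. Thus $\rho(\lambda)=0$ if $\lambda$ is positive semidefinite. Otherwise $-\rho(\lambda)$ is the smallest eigenvalue of $T_\lambda$.

**Definition 2.1 (Test)** A *test* for $\Gamma$ consists of:

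1. an instance $K$ on a variable set $U$, and a rational $\beta$ such that $P=\{p:\operatorname{cost}_K(p)\le\beta\}$ is nonempty;
2. a connected graph $H$ with at least one edge (loops allowed), whose vertices are tuples in $U^r$ for some $r$;
3. a group $\Sigma$ of permutations of $U$ that preserves $\operatorname{cost}_K$ and $H$, and is transitive on the arcs (ordered edges) of $H$.

Put $S=D^r$. Let $\Lambda(p)$ be the symmetric law of $(f(X),f(Y))\in S\times S$, where $f\sim p$ and $(X,Y)$ is a uniform arc. The *value* of the test is $\min_{p\in P}\rho(\Lambda(p))$. The test is *critical* if its value lies strictly between 0 and 1.

The minimum is attained because $P$ is compact and $\rho(\cdot)$ has closed sublevel sets. Averaging $p$ over $\Sigma$ keeps it in $P$ and does not change $\Lambda(p)$. So some minimizer is $\Sigma$-invariant.

The *type* of a word, or of a tuple of words of equal length, is its empirical law. Suppose $M\lambda$ has integer entries. The *slice graph* of $\lambda$ has as vertices the words of length $M$ and type $\mu$. Two words are adjacent when their joint type is $\lambda$. Coordinate permutations act transitively on its arcs.

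Norms on a slice refer to the uniform distribution. A function is *affine* if it has the form $\sum_i\psi_i(x_i)$.

**Lemma 2.2 (Spectrum of a Slice)** *Let $\lambda$ be mixing. Let $\lambda_M\to\lambda$, along an infinite set of integers $M$, be symmetric laws with the same support as $\lambda$ and with $M\lambda_M$ integral. Let $T_M$ be the random walk operator of the slice graph of $\lambda_M$.*

1. *The affine functions are invariant under $T_M$. Its eigenvalues on mean-zero affine functions are nontrivial eigenvalues of $T_{\lambda_M}$.*
2. *For each $\epsilon>0$ and all large $M$, every eigenvalue on the orthogonal complement of the affine functions is within $\epsilon$ of zero or of a product of at least two nontrivial eigenvalues of $T_\lambda$.*

*In particular, the slice graph is connected for large $M$.*

The proof is in Appendix A.1. We also use the following consequence of the PCP theorem.

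**Theorem 2.3 (Gap 3-Coloring [21])** *There is $\epsilon_0>0$ for which it is NP-hard to distinguish 3-colorable simple graphs from those in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.*

## 3 GAP 3-COLORING Reduces to Every Language with a Critical Test

**Theorem 3.1 (Spectral Hardness)** *If $\Gamma$ has a critical test, then* FIT($\Gamma$) *is NP-complete.*

Throughout this section, fix a critical test of value $\rho\in(0,1)$ and an invariant minimizer $p^*$. We first extract finitely many certificates for the value.

**Lemma 3.2 (Finite Certificates)** *There is a finite set $\Phi$ of real functions on $S$ such that, for every $p\in P$, some $\varphi\in\Phi$ satisfies $Q_\rho(\Lambda(p),\varphi)\le0$ and is nonzero with positive probability under the marginal of $\Lambda(p)$.*

*Proof:* Start with $S'=S$. Consider the laws $\lambda\in\Lambda(P)$ supported on $S'\times S'$, and stop if there are none. The corresponding $S'\times S'$ matrices $\lambda+\rho\operatorname{diag}(\mu)$ form a convex set. None is positive definite, since otherwise $\rho$ could be lowered.

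Separating this set from the open positive definite cone gives a nonzero positive semidefinite matrix $W=\sum_j\varphi_j\varphi_j^T$ with

$$\sum_jQ_\rho(\lambda,\varphi_j)\le0$$

for all these $\lambda$. Add the $\varphi_j$, extended by zero, to $\Phi$.

A function that vanishes almost surely contributes zero to the sum. So the conclusion holds for $\lambda$ unless its marginal is supported on $\{a\in S':W_{aa}=0\}$. Replace $S'$ by this proper subset and repeat. ■

The minimizer $p^*$ may be irrational. We need rational approximations whose error is smaller than the reciprocal of their denominator.

**Lemma 3.3 (Rational Near-Minimizers)** *For infinitely many $N$ there is an invariant $p_N\in P$, with the same support as $p^*$, such that $Np_N$ is integral, $p_N\to p^*$, and*

$$\rho(\Lambda(p_N))=\rho+\epsilon_N,\qquad 0\le\epsilon_N=o(1/N).$$

*Proof:* The invariant points of $P$ form a rational polytope. Write $p^*=\sum_j\alpha_jp^j$, with rational vertices $p^j$ and positive weights summing to 1. Dirichlet's simultaneous approximation theorem gives integers $q\to\infty$ and $n_j$ with $|q\alpha_j-n_j|\to0$. Eventually all $n_j$ are positive and their sum is $q$.

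Take $p_N=\sum_j(n_j/q)p^j$, where $N$ is $q$ times a common denominator of the $p^j$. Then $\|p_N-p^*\|=o(1/N)$. Among laws with a fixed support, the symmetric matrix with entries $\lambda(a,b)/\sqrt{\mu(a)\mu(b)}$ is locally Lipschitz in $\lambda$. So are its eigenvalues. ■

### 3.1 The Reduction

Let $A$ consist of 0 and all values of functions in $\Phi$. Let $\alpha$ be the least distance between distinct elements of $A$. Put

$$a_{\max}=\max_{a\in A}|a|,\qquad \eta=\alpha/100,\qquad J=2|A|,\qquad t=J+\lceil(J+1)/\epsilon_0\rceil.$$

We will next choose a small $\delta>0$, and finally a large $N$ from Lemma 3.3. None of these constants depends on the input graph.

Let $S_1,S_2,\dots$ be the components of the support graph of $\Lambda(p^*)$. They are non-bipartite because $\rho<1$. Since $H$ is connected, each assignment in the support of $p_N$ maps all vertices of $H$ into one component $S_j$. Call $j$ its *class*. The probability $w_j$ of class $j$ is a multiple of $1/N$ and has a positive limit.

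Let $L_0$ be the six ordered pairs of distinct colors from $\{1,2,3\}$. Put $L=L_0^t$ and $\Omega=\{1,\dots,N\}\times L$. Elements of $\Omega$ are *coordinates*, and $\{i\}\times L$ is *block* $i$. Partition $\Omega$ into sets $\Omega_j$, each consisting of $w_jN$ whole blocks.

A *placement* is a map $z:\Omega\to D^U$ of type $p_N$ that takes values of class $j$ on $\Omega_j$. It gives a word $z_u\in D^\Omega$ for each $u\in U$. A *cloud* is the instance with one variable for every word in $D^\Omega$ and, for every placement $z$, one copy of $K$ on the variables $(z_u)_{u\in U}$.

Let $G$ be the input graph, with edge set $E$, and orient its edges arbitrarily. An element of $L_0$ is then a proper coloring of an edge. For distinct edges $e,e'$, define two projections of $L_0$. If the edges share a vertex, the projections return the color given to that vertex by a coloring of $e$ and of $e'$, respectively. Otherwise both projections are the same constant.

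---

1. Create a cloud for each $N\times t$ array $(e_{is})$ of edges of $G$.
2. *Link* two clouds if their arrays differ in exactly one entry $(i,s)$. Let $\pi,\pi'$ be the maps on $L$ that apply the two projections for that entry in position $s$ and keep all other positions.
3. For each link, merge the variable $x$ of the first cloud with the variable $x'$ of the second if the words agree outside block $i$, and on block $i$ they equal $y\circ\pi$ and $y\circ\pi'$ for a common function $y$.
4. Set the budget to $\beta$ times the total number of copies of $K$.

Figure 1: The reduction. It creates $|E|^{Nt}$ clouds of constant size and runs in polynomial time.

---

**Lemma 3.4 (Completeness)** *If $G$ is 3-colorable, then the budget can be met.*

*Proof:* Fix a proper coloring. Draw a uniform block $i$ and independent uniform permutations $\sigma_1,\dots,\sigma_t$ of the colors. In the cloud of $(e_{is})$, select the coordinate $\omega=(i,l)$, where $l_s$ is the coloring of $e_{is}$ permuted by $\sigma_s$. Give each variable $x$ the value $x(\omega)$.

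Consider a link. If it concerns a different block, the two clouds select the same coordinate. If it concerns the selected block, the two selected labels have equal projections. In both cases merged variables receive equal values.

In each cloud $\omega$ is uniform on $\Omega$. So every copy of $K$ has law $p_N$ and cost at most $\beta$. ■

### 3.2 Soundness

Let $\mathcal X\subseteq S^\Omega$ be the product, over $j$, of the slices on $\Omega_j$ for $\Lambda(p_N)$ conditioned on $S_j\times S_j$. Give it the tensor product of the slice graphs, with walk operator $T$.

A word in $\mathcal X$ is an $r$-tuple of variables of a cloud. A uniform placement sends any fixed arc of $H$ to a uniform arc of $\mathcal X$. This follows from symmetry under permutations of each $\Omega_j$.

Fix an assignment $f$ to the constructed instance and a function $\varphi\in\Phi$. In each cloud they define a function $F=\varphi\circ f:\mathcal X\to A$. Decompose it orthogonally as

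$$F=m+\ell+h,$$

where $m$ is constant, $\ell$ is affine with mean zero, and $h$ is orthogonal to all affine functions. Put $Q(F)=\langle F,TF\rangle+\rho\|F\|^2$.

**Lemma 3.5 (Penalty for Non-Affine Functions)** *There is $\gamma>0$ such that, for all large $N$,*

$$Q(F)\ge m^2-\epsilon_N\|\ell\|^2+\gamma\|h\|^2. \tag{1}$$

*Proof:* Choose $\sigma\in(\rho,1)$ larger than the absolute value of every nontrivial eigenvalue of every component of $\Lambda(p^*)$. By Lemma 2.2, the nontrivial eigenvalues of each factor of $T$ lie in $[-\rho-\epsilon_N,\sigma]$. Those orthogonal to the affine functions are at least $-\sigma\rho-o(1)$.

A product eigenfunction orthogonal to the affine functions either has a factor of the latter kind or has at least two nonconstant factors. Its eigenvalue is therefore at least $-\sigma\rho-o(1)$. Take $\gamma=\rho(1-\sigma)/2$. ■

Call a cloud *good* if $\|h\|^2\le\delta$, and *bad* otherwise. We choose $\delta$ as follows. Prescribe the symbols in at most $6^t+6+J$ coordinates, each from the appropriate component. For large $N$, the resulting event in $\mathcal X$ has probability bounded below by a positive constant. In a good cloud, $\Pr[|h|>\eta/2]\le4\delta/\eta^2$. So for small enough $\delta$, a union bound gives:

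> (★) Given such an event and at most $|A|+4$ injections from it into the slices of good clouds, some word in the event has $|h|\le\eta/2$ at all its images.

Between two such images in one cloud, the changes in $F$ and in $\ell$ differ by at most $\eta$. Write $\operatorname{osc}\psi=\max\psi-\min\psi$.

**Lemma 3.6 (Loud and Quiet Coordinates)** *In a good cloud, $\ell$ can be written as a constant plus $\sum_\omega\psi_\omega(x_\omega)$ so that each coordinate is either* quiet, *with $\operatorname{osc}\psi_\omega\le\eta$, or* loud, *with $\operatorname{osc}\psi_\omega\ge\alpha-\eta$. At most $J$ coordinates are loud.*

*Proof:* Start from any representation, with $\psi_\omega$ defined on $S_j$ for $\omega\in\Omega_j$. For two coordinates in the same $\Omega_j$, put $d=\operatorname{osc}(\psi_\omega-\psi_{\omega'})$. We can prescribe their symbols so that swapping them increases $\ell$ by $d$. Any change in $F$ is zero or has size at least $\alpha$. Thus (★) gives $d\le\eta$ or $d\ge\alpha-\eta$. Call the pair *far* in the second case.

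There cannot be $|A|$ disjoint far pairs. Otherwise, prescribe their symbols in this way and swap the pairs one after another. By (★), for some starting word $F$ increases at every step, and so takes $|A|+1$ values.

A maximal family of disjoint far pairs therefore covers at most $J$ coordinates. In each $\Omega_j$, choose an uncovered coordinate and subtract its function from all $\psi_\omega$ with $\omega\in\Omega_j$. On the slice, this changes the sum by a constant. Every coordinate is now quiet or loud, and maximality makes all uncovered coordinates quiet. ■

Fix such a representation in each good cloud.

**Lemma 3.7 (Quiet Clouds)** *If a good cloud has no loud coordinate, then $\|\ell\|^2\le C_0\|h\|^2$, where $C_0$ depends only on $A$.*

The proof, a fourth-moment calculation, is in Appendix A.2. We next show that loud coordinates propagate along links.

**Lemma 3.8 (Agreement Along Links)** *Consider two good clouds linked in block $i$, and corresponding fibers $\pi^{-1}(y)$ and $\pi'^{-1}(y)$ in that block. If the first fiber has exactly one loud coordinate in the first cloud, then the second fiber has a loud coordinate in the second cloud.*

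*Proof:* Suppose not. The two fibers have the same size $n_0\in\{2,6\}$. Let $a$ and $b$ minimize and maximize the function of the loud coordinate. Choose $n_0$ spare coordinates outside block $i$, in the same $\Omega_j$, that are quiet in both clouds.

Consider words equal to $a$ throughout block $i$ and to $b$ on the spare coordinates. Such a word is merged with itself across the link. Now put $a$ on the spare coordinates, and put $b$ on the relevant fiber in each cloud. The two resulting words lie in $\mathcal X$ and are again merged. So $F$ changes by the same amount in both clouds.

At most 12 coordinates change. By (★), for some starting word the change in $F$ is at least $\alpha-13\eta$ in the first cloud and at most $13\eta$ in the second. This contradicts $\eta=\alpha/100$. ■

**Lemma 3.9 (Loud Coordinates Force Bad Clouds)** *Suppose $G$ is a no-instance of Theorem 2.3. Let $B$ be the number of bad clouds, and let $R$ be the total number of loud coordinates in good clouds. Then $R\le Nt6^{t-1}B$.*

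*Proof:* A *line* specifies a position $(i,s)$, all array entries other than $(i,s)$, and all label positions other than $s$. For each $e\in E$, the line gives a cloud, obtained by putting $e$ in the missing entry. It also gives six coordinates of block $i$ in that cloud, indexed by $L_0$.

Let $Y$ be the set of edges for which the cloud is good and exactly one of these six coordinates is loud. That coordinate specifies a proper coloring of the edge. Let $Z$ be the set of edges for which the cloud is bad or at least two of the six are loud.

Suppose $Y\ne\emptyset$. Any two clouds on the line are linked. So Lemma 3.8 shows that $Y\cup Z=E$ and that the colorings of the edges in $Y$ agree on shared vertices. Some coloring of $G$ is therefore proper on $Y$, which forces $|Z|\ge\epsilon_0|E|$. Hence $|Z|\ge\epsilon_0|Y|$ on every line.

For a given loud coordinate, there are at most $J$ positions $s$ such that another loud coordinate of the same block differs from it only in position $s$. Also, each cloud lies on $Nt6^{t-1}$ lines. Summing over lines gives

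$$\epsilon_0(t-J)R\le\epsilon_0\sum|Y|\le\sum|Z|\le JR+Nt6^{t-1}B.$$

The claim follows because $\epsilon_0(t-J)\ge J+1$. ■

*Proof of Theorem 3.1:* By Lemma 3.4, it remains to show that a no-instance cannot meet the budget. We claim that for large $N$, every assignment $f$ and every $\varphi\in\Phi$ satisfy

$$\sum_{\text{clouds}}Q(F)>0\quad\text{unless }F=0\text{ in every cloud.} \tag{2}$$

In a good cloud with no loud coordinate, (1) and Lemma 3.7 give $Q(F)\ge m^2+(\gamma-C_0\epsilon_N)\|h\|^2$. This is positive unless $m=0$ and $h=0$, in which case $\ell=0$ too. If $B=0$, then $R=0$ and all clouds are of this kind.

If $B>0$, then (1), the bound $\|\ell\|\le a_{\max}$, and Lemma 3.9 show that the other clouds contribute at least

$$\gamma\delta B-\epsilon_Na_{\max}^2(B+R)\ \ge\ B\left(\gamma\delta-\epsilon_Na_{\max}^2(1+Nt6^{t-1})\right).$$

This is positive because $\epsilon_N=o(1/N)$. Claim (2) follows.

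Now suppose a distribution $q$ meets the budget. Let $\bar p$ be the average of its laws on all copies of $K$. By convexity, $\bar p\in P$. For every $\varphi\in\Phi$,

$$Q_\rho(\Lambda(\bar p),\varphi)=\mathbb E_{f\sim q}\,\mathbb E_{\text{cloud}}\,Q(\varphi\circ f).$$

Choose $\varphi$ by Lemma 3.2. The left side is at most zero, and with positive probability $\varphi\circ f$ is nonzero in some cloud. By (2) the right side is positive, a contradiction. ■

## 4 Without a Critical Test, Local Models Suffice

Call a joint law of $Z_1,\dots,Z_r$ *irreducible* if the variables can be ordered so that, for each $j\ge2$, any function of $Z_j$ that almost surely equals a function of $Z_1,\dots,Z_{j-1}$ is almost surely constant. Every strictly positive table is irreducible.

**Definition 4.1 (Local Model)** A *local model* for an instance consists of:

- a partition of the variables into clusters, with a finite source law $\mu_C$ for each cluster $C$;
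- a finite random seed $\theta$, and a map $\xi_v(\theta,z)\in D$ for each variable $v$;
- for each constraint $c$, an irreducible coupling $\lambda_c$ of the source laws of the clusters that meet its scope.

All laws are rational. To evaluate $c$, draw the sources from $\lambda_c$ independently of $\theta$, and give each $v\in C$ the value $\xi_v(\theta,Z_C)$. The *cost* of the model is the total cost of the resulting laws.

The basic case has singleton clusters, no seed, and identity maps. It is a solution of the local LP with irreducible tables. No joint law of all the sources is assumed.

**Theorem 4.2 (Local to Global)** *If $\Gamma$ has no critical test, then for every instance $I$, $\operatorname{opt}(I)$ is at most the cost of every local model for $I$.*

*Proof:* Let the model have finite cost $\beta$. If every constraint meets only one cluster, independent sources suffice. Otherwise fix an integer $n\ge2$. Let $M$ be a large multiple of the denominators of all the source laws and couplings used below.

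*Step 1: a symmetric instance.* The instance $K$ has a variable $(v,x)$ for each $v\in C$ and each word $x$ of length $M$ and type $\mu_C$. For each constraint $c$ and each tuple $(x_C)$ of joint type $\lambda_c$, impose $g_c$ on the corresponding variables $(v,x_C)$. Give the copies of $c$ equal weights summing to 1.

Let $p_0$ draw $\theta$ and a uniform position $i$, and give $(v,x)$ the value $\xi_v(\theta,x_i)$. Then $\operatorname{cost}_K(p_0)=\beta$. Permuting the $M$ positions preserves $K$.

For an assignment $f$ and a word $x$ for cluster $C$, call $f(x)=(f(v,x))_{v\in C}$ its *output*. Let $p$ be a distribution on assignments that is invariant under these permutations. Let $\nu$ be a coupling of a list of source laws, possibly with repetitions. Write $p[\nu]$ for the joint law of the outputs of words of joint type $\nu$. By invariance, this does not depend on the words chosen. It also commutes with taking marginals.

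*Step 2: a test.* For each constraint $c$, order its sources as in the definition of irreducibility. For $j\ge2$, let $\kappa_{cj}$ be the law of two copies of $Z_j$ that are conditionally independent given $Z_1,\dots,Z_{j-1}$. Its operator is positive semidefinite. By irreducibility, its norm on mean-zero functions is less than 1.

Define a symmetric law $\kappa$ on pairs

$$X=(X_{cj},X'_{cj})_{c,j},\qquad Y=(Y_{cj},Y'_{cj})_{c,j}$$

by drawing all the *crossed* pairs $(X_{cj},Y'_{cj})$ and $(X'_{cj},Y_{cj})$ independently from $\kappa_{cj}$. The operator of $\kappa$ is a tensor product of the operators above, composed with a swap of factors. So $\kappa$ is mixing.

Let $H$ be the slice graph of $\kappa$. A vertex of $H$ is a list of source words, and hence a tuple of variables of $K$. By Lemma 2.2, $H$ is connected. Together with $K$, $\beta$ and the permutations of positions, it forms a test.

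The law $\Lambda(p_0)$ is a mixture, over $\theta$, of images of $\kappa$ under the same map on both sides. Therefore $\rho(\Lambda(p_0))\le\rho(\kappa)<1$. The test is not critical, so its value is zero. We obtain an invariant $p$ of cost at most $\beta$ for which $p[\kappa]$ is positive semidefinite.

*Step 3: decoupling.* Fix $c$ and $j$, and let $\mu$ be the law of $Z_j$. Let $\varphi$ be the indicator of one output of its cluster. Let $s_1$ and $s_0$ be the expectations of $\varphi\otimes\varphi$ under $p[\kappa_{cj}]$ and $p[\mu\otimes\mu]$, respectively. Apply positive semidefiniteness to the function $\varphi(f(X_{cj}))-\varphi(f(X'_{cj}))$. This gives

$$2s_0-2s_1\ge0. \tag{3}$$

Let $\nu_j$ be the coupling in which the first $j$ sources of $c$ are distributed as in $\lambda_c$, and each remaining source is independent of all the others. Under $\nu_j$, let $W$ be the list of sources other than $Z_j$.

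Draw $Z^1,\dots,Z^n$ as conditionally independent copies of $Z_j$ given $W$. Draw $\tilde Z^1,\dots,\tilde Z^n$ independently from $\mu$. Represent this whole coupling by words with the same names, and for $f\sim p$ put

$$d_a=\varphi(f(Z^a))-\varphi(f(\tilde Z^a)).$$

For $a\ne b$, (3) gives $\mathbb E[d_ad_b]=s_1-s_0\le0$. Hence $\mathbb E[(\frac1n\sum_ad_a)^2]\le1/n$.

For any indicator $\psi$ of the outputs of $W$, the quantity $\mathbb E[\psi d_a]$ does not depend on $a$. By Cauchy–Schwarz, its absolute value is at most $n^{-1/2}$. Now $(W,Z^a)$ has type $\nu_j$, while $(W,\tilde Z^a)$ has type $\nu_{j-1}$. So $p[\nu_j]$ and $p[\nu_{j-1}]$ differ by at most $n^{-1/2}$ in each entry. Summing over $j$, we find that $p[\lambda_c]$ is within $O(n^{-1/2})$ of $p[\nu_1]$, where $\nu_1$ is the product coupling.

*Step 4: a joint distribution.* Put $q_n=p[\bigotimes_C\mu_C]$, a distribution on $D^V$. On each scope, it is within $O(n^{-1/2})$ of the law induced by $p[\lambda_c]$. The latter laws have total cost $\operatorname{cost}_K(p)\le\beta$. By lower semicontinuity, any limit point of $q_n$ as $n\to\infty$ has cost at most $\beta$. ■

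## 5 Dichotomies for CLOSEST CONSISTENCY and CONSISTENCY

**Theorem 5.1 (Main Result 1)** *Let $\Gamma$ be a finite language of costs that never take the value $+\infty$. Either $\operatorname{lp}(I)=\operatorname{opt}(I)$ for every instance $I$, or* FIT($\Gamma$) *is NP-complete. In particular, this holds for* CLOSEST CONSISTENCY *over every finite set of rational partial tables.*

*Proof:* If there is a critical test, apply Theorem 3.1. Otherwise take a rational optimum of the local LP. Mix each of its laws with the uniform law, using a common rational weight $\epsilon>0$. The tables remain locally consistent and become strictly positive, so they form a local model. Finite polyhedral costs are continuous. Apply Theorem 4.2 and let $\epsilon\to0$. ■

For linear costs, some optimal distribution is a single assignment. Theorem 5.1 then becomes the dichotomy of [2] for finite languages.

For positive tables the tractable case has an explicit description. Call the distinct single-variable marginals of the tables in $\Gamma$ its *sorts*. A *latent-class model* for $\Gamma$ is a random family $(m_\mu)$ of laws on $D$, indexed by the sorts, such that every table with single marginals $\mu_1,\dots,\mu_r$ equals

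$$\mathbb E[m_{\mu_1}\otimes\cdots\otimes m_{\mu_r}].$$

An instance is *well formed* if no scope repeats a variable and the tables agree on each variable's single marginal.

**Theorem 5.2 (Main Result 2)** *Let $\Gamma$ be a finite set of fully specified, strictly positive, rational probability tables. If $\Gamma$ has a latent-class model, then an instance is consistent exactly when it is well formed. Otherwise* CONSISTENCY *is NP-complete, even for well-formed instances with at most one table on each set of variables.*

*Proof:* By positivity, consistent instances are well formed. Given a latent-class model and a well-formed instance, draw $(m_\mu)$ and then draw each variable independently from the law of its sort. This matches every table.

Now suppose there is no critical test. Take $n$ variables of each sort, and impose each table on all tuples of distinct variables of the appropriate sorts. By Theorem 4.2, this instance is consistent.

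Draw an assignment from a consistent distribution, and let $m_\mu$ be the empirical law of the variables of sort $\mu$. Sampling with and without replacement differ by $O(1/n)$. So $(m_\mu)$ reproduces every table up to $O(1/n)$, and a weak limit is a latent-class model.

A language with no such model therefore has a critical test, and Theorem 3.1 applies. Finally, duplicate constraints can be deleted. Ill-formed instances and conflicting tables on one set of variables can be rejected directly. ■

Two different tables with the same list of single marginals cannot share a latent-class model. Nor can such a model give negative correlation to two bits of the same sort. This proves the correlation examples in the introduction.

**Theorem 5.3 (Main Result 3)** *If $|D|=2$ and every cost in the finite language $\Gamma$ has arity at most two, then* FIT($\Gamma$) *is in P or NP-complete. Infinite costs are allowed.*

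*Proof:* Assume there is no critical test. We maintain clusters, initially singletons, and express each variable as its cluster's bit or as the complement of that bit. These expressions hold almost surely in every distribution that meets the budget.

Form the local LP on the cluster bits, with the budget as a constraint, and reject if it is infeasible. Otherwise find a rational feasible point of maximal support, by averaging points that maximize the individual probabilities.

If a table on two clusters has support $\{00,11\}$ or $\{01,10\}$, then every true solution obeys that equality or disequality. Merge the two clusters and repeat. Every other $2\times2$ table is irreducible. So when no merge applies we have a local model within the budget, and Theorem 4.2 lets us accept. There are at most $|V|$ rounds. ■

**Theorem 5.4 (Main Result 4)** *Let $\mathcal R\subseteq\Delta(D^2)$ be a nonempty rational polytope closed under transposition. Call a simple graph* consistent *if some joint distribution on its vertices gives every edge a law in $\mathcal R$.*

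1. *If $\mathcal R$ contains a mixture of laws of the form $m\otimes m$, then every graph is consistent.*
2. *If the support graph of every symmetric law in $\mathcal R$ has a bipartite component, then exactly the bipartite graphs are consistent.*
3. *In all other cases, deciding consistency is NP-complete.*

*Proof:* In case 1, draw $m$ and then draw the vertices independently from it.

In case 2, a bipartite graph is handled by drawing one pair from a law in $\mathcal R$ and assigning its entries to the two sides. Suppose an odd cycle were consistent. Averaging over its arcs would give a symmetric law in $\mathcal R$ in which every support vertex lies on an odd closed walk. This contradicts the hypothesis.

In case 3, $\mathcal R$ contains a symmetric law $\kappa$ with no bipartite component. We can take it rational without changing its support. Write $\kappa=\sum_jw_j\kappa_j$ as a mixture of its components.

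Every simple graph then has the following local model. The seed is $j$ with probability $w_j$. The source of a vertex has one entry for each component, and the vertex outputs the entry selected by the seed. Each edge uses the coupling $\bigotimes_j\kappa_j$, which is mixing and hence irreducible.

If there were no critical test, Theorem 4.2 would make the complete graph on $n$ vertices consistent for every $n$. Its average arc law would lie in $\mathcal R$ and be within $O(1/n)$ of $\mathbb E[m\otimes m]$, where $m$ is the empirical law of the assignment. In the limit we would be in case 1.

So Theorem 3.1 applies. Instances with loops are inconsistent, because a diagonal law in $\mathcal R$ would also give case 1. Hardness therefore holds for simple graphs. ■

Taking $\mathcal R$ to be all laws on the arcs of a fixed graph gives the Hell–Nešetřil theorem [3].

## A Supplementary Material

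### A.1 Proof of Lemma 2.2

Given $x$, a random neighbor $y$ is obtained by arranging a fixed multiset uniformly on each set $\{i:x_i=a\}$. Hence $\mathbb E[\psi(y_i)\mid x]=(T_{\lambda_M}\psi)(x_i)$, which proves part 1.

More generally, fix $d$. Any $2d$ coordinates evolve as a Markov chain whose transition matrix tends to $T_\lambda^{\otimes2d}$. The functions of these coordinates form an invariant space, and its affine members $\sum_i\psi_i(x_i)$, summed over those coordinates, form an invariant subspace. The eigenvalues on the quotient therefore tend to products of at least two nontrivial eigenvalues of $T_\lambda$.

Now take an eigenspace of $T_M$ in the orthogonal complement of the affine functions, with eigenvalue $\tau$. It is a representation of the symmetric group on the coordinates. So it contains a Specht module of some shape $\nu$ (see [22]).

Suppose first that $\nu_1\ge M-2d$. By the branching rule, the module has a nonzero vector fixed by all permutations of some $M-2d$ coordinates. On a slice, such a vector is a function of the other $2d$ coordinates. It is not affine, so $\tau$ is an eigenvalue on the quotient just described.

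Otherwise, the diagram of $\nu$ has more than $2d$ cells below its first row. It therefore contains $d$ disjoint pairs of cells, each within a column. A polytabloid gives a nonzero eigenfunction $F$ that changes sign under each of $d$ disjoint transpositions. In particular, $F$ vanishes whenever the two symbols in one of these pairs agree.

Choose $s$ so that every entry of $T_\lambda^s$ is at least some $c>0$. Two independent copies of this chain agree after $s$ steps with probability at least $c$. So from any word, the probability that all $d$ pairs disagree after $s$ steps of $T_M$ is at most $(1-c)^d+o(1)$. Evaluating $T_M^sF=\tau^sF$ at a maximum of $|F|$ gives

$$|\tau|^s\le(1-c)^d+o(1).$$

Choosing $d$ large and then $M$ large proves part 2. The eigenvalue 1 is then simple, so the graph is connected. ■

### A.2 Proof of Lemma 3.7

Choose a uniform perfect matching of each $\Omega_j$ and a uniform word $x\in\mathcal X$. Swapping subsets of the matched pairs gives a cube of words indexed by signs $\zeta_i$. On this cube,

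$$\ell=b_0+\sum_ib_i\zeta_i,\qquad |b_i|\le\eta,$$

because all coordinates are quiet. Let $v=\sum_ib_i^2$, and let $e$ be the average of $h^2$ over the cube.

Choose a set $\mathcal I$ of indices for which $s=\sum_{i\in\mathcal I}b_i^2$ satisfies $\min(v,\eta^2)\le s\le2\eta^2$. Put $Z=\sum_{i\in\mathcal I}b_i\zeta_i$. Then $\mathbb EZ^2=s$ and $\mathbb EZ^4\le3s^2$, so

$$\mathbb E\left[Z^2\mathbf 1_{|Z|>\alpha/4}\right]\le48s^2/\alpha^2\le s/2.$$

Flipping the signs in $\mathcal I$ changes $\ell$ by $-2Z$. It changes $F$ by zero or by at least $\alpha$ in absolute value. So whenever $|Z|\le\alpha/4$, it changes $h$ by at least $2|Z|$ in absolute value. The mean squared change in $h$ is at most $4e$. Therefore

$$e\ge s/2\ge\min(v,\eta^2)/2.$$

Also $v\le2a_{\max}^2+2e$, since $v$ is the variance of $F-h$ on the cube. Together these bounds give $v\le(2+4a_{\max}^2/\eta^2)e$.

It remains to average over cubes. We have $\mathbb Ee=\|h\|^2$. Write $\ell=\sum_j\ell_j$, where $\ell_j$ has mean zero and depends only on $\Omega_j$. These summands are orthogonal.

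Let $x'$ be a uniform vertex of the cube of $x$. Each coordinate keeps its symbol with probability $1/2$. Otherwise it receives the symbol of a uniform other coordinate of $\Omega_j$. A mean-zero function of one symbol sums to zero over the symbols of $x$ in $\Omega_j$, so

$$\mathbb E[\ell_j(x')\mid x]=\frac12\left(1-\frac1{|\Omega_j|-1}\right)\ell_j(x).$$

Thus $\mathbb Ev=\|\ell\|^2-\mathbb E[\ell(x)\ell(x')]\ge\|\ell\|^2/2$. The lemma follows with $C_0=4+8a_{\max}^2/\eta^2$. ■

### A.3 Near-Optimal Distributions with Small Support

**Proposition A.1 (Rounding)** *Suppose the costs in $\Gamma$ are finite and the local LP is exact on all instances. For each fixed $\epsilon>0$, a randomized polynomial-time algorithm outputs a distribution whose expected cost exceeds the optimum by at most $\epsilon$ per constraint. Its support size is bounded in terms of $\Gamma$ and $\epsilon$.*

*Proof:* Fix an integer $q$. Let $W$ contain $q$ variables for each law on $D$ with denominator $q$, labelled by that law. For every possible constraint $c$ on $W$, let $b_c$ be the least cost of a local table whose single marginals are the labels.

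For any nonnegative rational weights $w_c$, exactness gives a distribution $p$ with $\sum_cw_c(g_c(p_c)-b_c)\le0$. By the minimax theorem, a single $p\in\Delta(D^W)$ satisfies $g_c(p_c)\le b_c$ for all $c$. A linear program of constant size finds it.

Given an instance, solve its local LP and round each single marginal to denominator $q$. Map each variable independently to one of the $q$ variables of $W$ with that label. Output the distribution obtained by reading each variable's value from its image under $p$.

Distinct variables of a scope collide with probability $O(1/q)$, and costs are bounded. In the absence of a collision, the LP table can be moved by $O(1/q)$ to have the rounded marginals. Costs are Lipschitz, so the constraint then costs at most its LP cost plus $O(1/q)$. Take $q$ large. ■
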